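# MOMENTS OF THE STOCHASTIC APPROXIMATION MODE ESTIMATOR AND OF ITS STOPPING TIME

Claude

*Autonomous unpublished manuscript*

AMS subject classification: Primary 62L20; Secondary 62L12, 60F10.

Keywords and phrases: mode estimation, mean square error, expected sample size, large deviations.

## ABSTRACT

We study the recursive mode estimator of Fritz and Frees for a positive, strictly unimodal density with $r\ge3$ bounded derivatives, with nonrandom tuning constants that give asymptotic normality. A necessary and sufficient condition is found for convergence of all moments of the standardized estimator, and of all moments of the standardized fixed-width stopping time. The condition requires heavy tails. If the observations have a finite moment of order $r-5/2$, then the mean square error has no polynomial rate and the expected sample size is infinite. For normal observations the mean square error is $\exp\{-(K+o(1))(\log\log n)^{(2r+5)/4}\}$, with $K$ explicit. A truncation based on two recursive quartiles restores convergence of all moments without any tail condition.

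## §1. Introduction and Summary

A sequential procedure is judged by its error and by the number of observations it uses. For stochastic approximation (SA) procedures, both are often read from a limit theorem. This paper determines when that reading is correct for the SA estimator of a mode.

Let $Z_1,Z_2,\dots$ be i.i.d. with a density $f$ having mode $\theta$, and let

$$X_{n+1}=X_n+a_nc_n^{-2}\,k((Z_n-X_n)/c_n),\tag{1.1}$$

where $k$ is a kernel for estimating $f'$. Such recursions go back to Burkholder (1956) and Fritz (1973). Frees (1983) took $a_n\sim A/n$ and $c_n\sim Cn^{-1/(2r+1)}$, where $f$ has $r$ bounded derivatives. He obtained asymptotic normality at the rate $n^{-(r-1)/(2r+1)}$ and proposed a stopping time $N_d$ for an interval of length $2d$. As $d\to0$, $N_d$ is almost surely equivalent to the sample size $n_d$ that one would use if the limiting variance were known.

His simulations suggest a question about expectations. In the first case of his Table 2, the standardized mean square error is 3.14, 4.25 and 7.77 at $n=250$, 500 and 2000, while the limit law gives .164. In some cases of his Table 5, fewer than half of the runs stopped. His gamma density vanishes on a half-line, so it lies outside his assumptions and ours. We ask what happens when the assumptions hold. Does the standardized mean square error reach its nominal value? Is the rule efficient in the sense of Chow and Robbins (1965), that is, does $EN_d/n_d\to1$?

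The answer depends on a comparison that can be described informally. A run of about $R^{r+1/2}$ unlucky early observations carries $X_n$ to a distance $R$ from the mode. For power tails, this has probability about $\exp(-\mathrm{const}\cdot R^{r+1/2}\log R)$. The iterate then stays away until $A\log n$ reaches $H(R)$, the integral of $1/|f'|$ out to distance $R$.

Under the assumptions of §2, which include $r\ge3$ and nonrandom tuning constants, we prove the following (Theorem 4.1).

- All moments of the standardized error converge to those of the limit law if and only if $H(R)=o(R^{r+1/2}\log R)$. The same is true of $N_d/n_d$.
- The mean square error has some polynomial rate if and only if $H(R)=O(R^{r+1/2}\log R)$. This is also the condition for $N_d$ to have some finite positive moment.

Both conditions fail whenever $E|Z_1|^{r-5/2}<\infty$. For power and Weibull-type tails we also find the logarithmic asymptotics of $P(|X_n-\theta|>\varepsilon)$, including the constant.

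Two earlier works are closest to ours. Toulis, Horel and Airoldi (2021) point out that a Robbins-Monro quantile estimator can need an exponentially long time to recover from an overshoot. Li and Wu (2026) exhibit Gaussian limits without finite moments for constant-step least squares, where a dependent design amplifies the errors. In (1.1) the data are independent and each $X_n$ is bounded. We know of no earlier necessary and sufficient condition, or matching bounds, for its risk or its stopping time.

Tsybakov (1990) gave a recursive mode estimator with the optimal mean square rate, so attaining that rate is not new. The usual way to control an SA process is to project it onto a bounded set known to contain $\theta$ (cf. Kushner and Yin, 2003). In §5 we obtain such a set from the data by storing two more numbers.

Assumptions are listed in §2. Excursion probabilities are estimated in §3 and applied to the risk and the sample size in §4.

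## §2 Notation and Assumptions

Fix an integer $r\ge3$ and put

$$\gamma=1/(2r+1),\qquad \mu=(r-1)\gamma,\qquad \nu=r+1/2 .\tag{2.1}$$

Thus $2\mu=1-3\gamma$ and $2\gamma=1/\nu$. Let $M_i$ be the class of bounded Borel functions $h$ that vanish off $[-1,1]$ and satisfy $\int y^jh(y)\,dy/j!=I(j=i)$ for $0\le j<r$. Fix $k\in M_1$, $k_0\in M_0$ and $k_2\in M_2$.

Write $Y_n=(Z_n-X_n)/c_n$, $s_n=a_nc_n^{-2}$ and $F_n=\sigma(Z_1,\dots,Z_{n-1})$. Stage $n$ is called a *hit* if $|Y_n|\le1$. The recursion moves only at hits.

The following are assumed throughout.

**A1.** $f$ and $f^{(r)}$ exist and are bounded on the line, and $f^{(r)}$ is continuous at $\theta$.

**A2.** $(x-\theta)f'(x)<0$ for all $x\ne\theta$.

**A3.** $X_1$, $a_n>0$ and $c_n>0$ are nonrandom, $na_n\to A$ and $n^\gamma c_n\to C$, where $0<A,C<\infty$.

**A4.** $G=-Af''(\theta)>\mu$.

Remarks: These are conditions B1-B5 of Frees (1983), with $r\ge3$ and nonrandom tuning. A1 implies that all derivatives of order at most $r$ are bounded, and A2 implies that $f>0$.

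Put $\beta=-AC^{r-1}f^{(r)}(\theta)\int y^rk(y)\,dy/r!$ and $\sigma^2=A^2C^{-3}f(\theta)\int k^2$. Under A1-A4,

$$n^\mu(X_n-\theta)\Rightarrow W\sim N\big(-\beta/(G-\mu),\ \sigma^2/\{2(G-\mu)\}\big).\tag{2.2}$$

See Frees (1983, Theorem 4.1 at $t=1$), or apply Fabian (1968, Theorem 2.2).

Frees estimates $G$ and $\sigma^2$ by

$$G_n=-\frac An\sum_{j\le n}c_j^{-3}k_2(Y_j),\qquad \sigma_n^2=\frac{A^2\int k^2}{C^3n}\sum_{j\le n}c_j^{-1}k_0(Y_j).\tag{2.3}$$

For a fixed normal quantile $z>0$, his stopping time is

$$N_d=\inf\big\{n:\ G_n>\mu,\ \sigma_n^2>0,\ z\sigma_nn^{-\mu}\{2(G_n-\mu)\}^{-1/2}\le d\big\}.\tag{2.4}$$

We have made explicit that sampling continues unless both quantities under square roots are positive. Let $n_d$ be the real solution of $z\sigma n_d^{-\mu}\{2(G-\mu)\}^{-1/2}=d$. The bias estimator that centers Frees's interval does not enter (2.4), and coverage is not studied here.

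For $R>0$ define

$$H_\pm(R)=\int_1^R\frac{dx}{|f'(\theta\pm x)|},\qquad H=\max(H_+,H_-),\qquad \psi(R)=R^\nu\log R .\tag{2.5}$$

Let $R_\pm$ be the inverse function of $H_\pm$. Exact constants will be given under either of two further conditions, in which $|x|\to\infty$ and $b>0$.

**T1.** $|f'(x)|\sim bp|x|^{-p-1}$ for some $p>1$.

**T2.** $-\log|f'(x)|\sim b|x|^\rho$ for some $\rho>0$.

In all lemmas and proofs we take $\theta=0$ and write $V=-\log f$. The letter $K$ denotes a positive constant that may change from line to line. Changing the signs of $Z_n$ and $X_n$, and using the kernels $-k(-y)$, $k_0(-y)$ and $k_2(-y)$, exchanges the two tails. Lemmas are therefore stated for the right tail.

Put $e_n=s_nk(Y_n)-a_nf'(X_n)$, so that

$$X_{n+1}=X_n+a_nf'(X_n)+e_n .\tag{2.6}$$

Given $F_n$, the density of $Y_n$ is $c_nf(X_n+c_ny)$. With Taylor's formula this gives

$$|E(e_n|F_n)|\le Kn^{-1-\mu},\qquad E(s_n^2k^2(Y_n)|F_n)\le Kn^{-1-2\mu},\qquad s_n\le Kn^{-2\mu-\gamma},\tag{2.7}$$

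$$|E(c_n^{-i-1}k_i(Y_n)|F_n)-f^{(i)}(X_n)|\le Kc_n,\qquad i=0,2.\tag{2.8}$$

These bounds require only that $X_n$ be $F_n$-measurable.

## §3 SA Excursion Results

Let $\pi_n(\varepsilon)=P(\sup_{j\ge n}|X_j-\theta|>\varepsilon)$. The first theorem needs no regularity of the tails.

**Theorem 3.1**

Assume A1-A4 and let $\chi=\limsup_{R\to\infty}H(R)/\psi(R)\in[0,\infty]$. There is a constant $K_0$, not depending on $B$, with the following properties.

(a) If $B>\chi$, then $\pi_n(\varepsilon)=O(n^{-1/(K_0B)})$ for each $\varepsilon>0$.

(b) If $0<B<\chi$, then for infinitely many $n$,

$$P\big(|X_n-\theta|\ge1,\ \max_{j\le n}G_j\le\mu\big)\ge n^{-K_0/B}.$$

**Theorem 3.2**

Assume A1-A4 and let $\lambda=\nu AC^{-2}\operatorname{ess\,sup}|k|$. Under T1 put

$$\Lambda_n=\frac{p+1/2}{p+2}\,\lambda^{-\nu}\{Abp(p+2)\log n\}^{\nu/(p+2)}\log\log n,\tag{3.1}$$

and under T2 put

$$\Lambda_n=\frac{\nu}{\nu+\rho}\,\lambda^{-\nu}b^{-\nu/\rho}(\log\log n)^{1+\nu/\rho}.\tag{3.2}$$

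In either case, $\log P(|X_n-\theta|>\varepsilon)\sim\log\pi_n(\varepsilon)\sim-\Lambda_n$ for each $\varepsilon>0$.

Six lemmas are needed. The first three describe the return from the tail, and the last three the probability of getting there and staying.

**Lemma 3.1**

As $x\to\infty$, $f''(x)\to0$. For $x\ge2$,

(a) $f(x)\le1/x$ and $|f'(x)|\le Kf(x)^{1/2}$,

(b) $f(x)H_+(2x)\ge x^2$,

(c) $|f'(x)|\ge1/(KH_+(x)^2)$.

**Proof:** We have $f''(x)=t^{-2}\{f(x+t)-2f(x)+f(x-t)\}+O(t)$ uniformly in $x$. Let $x\to\infty$ and then $t\to0$ for the first assertion.

Part (a) follows from $xf(x)\le\int_0^xf\le 1$ and from $0\le f(x)+tf'(x)+Kt^2$ for all real $t$. Part (b) is the Cauchy-Schwarz inequality for $|f'|^{1/2}$ and $|f'|^{-1/2}$ on $[x,2x]$.

For (c), put $g=-f'$. We may suppose $g(x)\le1$, since $H_+(x)\ge H_+(2)$. For $0\le t\le g(x)^{1/2}$,

$$g(x-t)\le g(x-t)+g(x+t)\le2g(x)+Kt^2\le Kg(x).$$

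Integrating $1/g(x-t)$ over this range gives $H_+(x)\ge g(x)^{-1/2}/K$. ‡

By (a) and (b), $H_+(2x)\ge x^3$. Thus $R_+(T)$ is defined for all $T\ge0$, tends to infinity, and is $O(T^{1/3})$.

**Lemma 3.2**

Let $D_m=\sup_{n\ge m}|\sum_{j=m}^ne_j|$. For $i=0$ or $2$, let $\zeta_j$ be $c_j^{-i-1}k_i(Y_j)$ minus its conditional mean given $F_j$. For $t>0$ and $n\ge m$,

$$P(D_m>t\,|F_m)\le K\exp\{-m^{2\mu}\min(t^2,tm^\gamma)/K\},\tag{3.3}$$

$$P\Big(\Big|\sum_{j=m}^n\zeta_j\Big|>tn\,\Big|F_m\Big)\le2\exp(-t^2n^{1/7}/K).\tag{3.4}$$

**Proof:** We use Freedman's (1975) inequality. If a martingale starts at zero, has increments bounded by $u$, and has total conditional variance at most $v$, then its absolute value ever exceeds $t$ with probability at most $2\exp\{-t^2/(2v+2ut)\}$.

By (2.7), this applies to the centered $e_j$, $j\ge m$, with $v=Km^{-2\mu}$ and $u=Km^{-2\mu-\gamma}$. The absolute conditional means sum to at most $K_1m^{-\mu}$. This proves (3.3) for $t>2K_1m^{-\mu}$, and for smaller $t$ it is trivial when $K$ is large.

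Since $|\zeta_j|\le Kn^{3\gamma}$ for $j\le n$ and $1-6\gamma\ge1/7$, (3.4) is Azuma's (1967) inequality. ‡

**Lemma 3.3**

Fix $0<\varepsilon<1$. Let $T$ be sufficiently large, $n\ge m\ge T^3$ and $t_n=\sum_{j=m}^{n-1}a_j$. On the event $\{D_m\le T^{-3}\}$ the following hold.

(a) If $-R_-(T)\le X_m\le R_+(T)$ and $t_n\ge T+K$, then $|X_j|\le\varepsilon$ for all $j\ge n$.

(b) If $X_m\ge R_+(T)$ and $t_n\le(1-\varepsilon)T$, then $X_j\ge R_+(\varepsilon T/2)-1$ for $m\le j\le n$.

**Proof:** Put $U_j=X_j-\sum_{i=m}^{j-1}e_i$. Then $U_m=X_m$, $|U_j-X_j|\le T^{-3}$ and $U_{j+1}-U_j=a_jf'(X_j)=O(T^{-3})$. Hence $U_j$ moves toward zero whenever $|U_j|\ge\varepsilon/2$. Once $|U_j|<\varepsilon/2$, we have $|X_i|\le\varepsilon$ for all $i\ge j$.

Suppose $\varepsilon/2\le U_j\le R_+(T)$ and $U_{j+1}\le u\le U_j$. Lemma 3.1(c) and A2 give $|f'(u)|\ge1/(KT^2)$, while $|f'(X_j)-f'(u)|\le KT^{-3}$. Therefore

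$$H_+(U_j)-H_+(U_{j+1})=a_j(1+O(1/T)).\tag{3.5}$$

Summing (3.5), or its counterpart for the left tail, gives (a).

In case (b), the first $U_j$ not exceeding $R_+(T)$ is within $KT^{-3}$ of it, and so has $H_+(U_j)\ge T-K/T$. By (3.5), $H_+(U_j)\ge\varepsilon T/2$ through stage $n$. ‡

Put $\kappa=\operatorname{ess\,sup}k>0$ and $L(x)=\{C^2x/(\nu\kappa A)\}^\nu$. Since $s_j\sim AC^{-2}j^{-1+1/\nu}$, almost surely

$$X_j\le\bar x_j:=|X_1|+\kappa\sum_{i<j}s_i\sim L^{-1}(j).\tag{3.6}$$

Thus about $L(x)$ stages are needed to reach $x$. Let $v(x)$ be either $p\log x$ or $bx^\rho$, with positive constants. Define $\ell(x)=v(x)+\frac12\log x$ and $J(R)=\int_1^R\ell\,dL$. In the two cases respectively,

$$J(R)\sim(p+\tfrac12)L(R)\log R,\qquad J(R)\sim\frac{\nu}{\nu+\rho}\,bR^\rho L(R).\tag{3.7}$$

**Lemma 3.4**

If $\liminf_{x\to\infty}V(x)/v(x)\ge1$, then

$$P(\sup_jX_j\ge R)\le\exp\{-(1+o(1))J(R)\}.$$

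Without any tail condition, $P(\sup_j|X_j|\ge R)\le e^{-\psi(R)/K}$ for large $R$.

**Proof:** The second assertion follows from the first with $v(x)=\log x$, by Lemma 3.1(a).

Fix $0<\eta<1/4$ and let $R$ be large. If $X_j=x\ge\eta R$, then $j\ge(1-o(1))L(x)$ by (3.6). Hence

$$c_j\le Kx^{-1/2},\qquad \kappa s_j\le(1+o(1))/L'(x).$$

A hit at this stage therefore has conditional probability at most $2c_jf(x-1)\le e^{-(1-\eta)\ell(x)}$. It increases $J(X_j)$ by at most $(1+o(1))\ell(x)$.

Put $\Gamma=e^{\eta\ell(\eta R)}$, $m=\lceil\Gamma L(R)\rceil$ and

$$\Xi=(1-2\eta)\sum_{j<m}\ell(X_j)\,I(X_j\ge\eta R,\ |Y_j|\le1).$$

The exponential of each term of $\Xi$ has conditional mean at most $1+1/\Gamma$. Hence $Ee^\Xi\le e^{L(R)}=e^{o(J(R))}$.

Suppose first that the process reaches $(1-\eta)R$ by stage $m$. Its steps are bounded, so after its last preceding visit below $\eta R$ it crosses all of $[2\eta R,(1-\eta)R]$. Thus

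$$\Xi\ge(1-3\eta)\{J((1-\eta)R)-J(2\eta R)\}.$$

By Markov's inequality and (3.7), this has probability at most $\exp\{-(1-K\eta)J(R)\}$, with $K$ independent of $\eta$.

Suppose instead that it does not, and yet $\sup_jX_j\ge R$. The drift in (2.6) is negative on $(0,\infty)$, so $D_m>\eta R/3$. Since $2\mu\nu=\nu-3/2$ and $\gamma\nu=1/2$, (3.3) bounds this probability by $K\exp(-\Gamma^{2\mu}R^\nu/K)$. This is negligible because $\Gamma^{2\mu}/\ell(R)\to\infty$. Let $\eta\to0$. ‡

For the lower bounds we prescribe where the observations fall. To treat $N_d$, this must be done without triggering the stopping rule.

A *pattern* is a finite list $S_1,\dots,S_h$ of Borel subsets of $[-1,1]$, each of positive measure, such that $\bar\kappa=h^{-1}\sum_i\inf_{S_i}k>0$. It is *quiet* if $\sum_{i\le j}\inf_{S_i}k_2>0$ for $j=1,\dots,h$.

For $w>\max(X_1,1)$, let $\tau$ be the first stage with $X_\tau\ge w$. Let $\Omega(m,w)$ be the event that there is no hit before stage $m$ and that $Y_m,\dots,Y_{\tau-1}$ fall in $S_1,\dots,S_h,S_1,\dots$ in cyclic order. Write $c_m^*=\sup_{j\ge m}c_j$.

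**Lemma 3.5**

A quiet pattern exists. For each pattern there is an $m_0$ such that the following hold when $m\ge m_0$.

(a) On $\Omega(m,w)$ we have $m<\tau\le\bar\tau$, where $\bar\tau$ is nonrandom and $\bar\tau\le K(m+w^\nu)$. For fixed $m$, $\bar\tau\sim L(w\kappa/\bar\kappa)$ as $w\to\infty$.

(b) If the pattern is quiet, then $G_j\le0$ on $\Omega(m,w)$ for all $j<\tau$.

(c) We have

$$-\log P(\Omega(m,w))\le\sum_{j\le\bar\tau}\big\{K+\gamma\log j+V(\min(w,\bar x_j)+c_m^*)\big\}.\tag{3.8}$$

**Proof:** Since $r\ge3$, both $k$ and $k_2$ have positive mean under the density proportional to $2+y+y^2$ on $[-1,1]$. By the law of large numbers there are points $y_1,\dots,y_h$ such that $\sum k(y_i)>0$, $\sum k_2(y_i)>0$, and each pair $(k(y_i),k_2(y_i))$ lies in the essential range of $(k,k_2)$ on $[-1,1]$. Order them so that $k_2(y_i)$ is nonincreasing. All partial sums of $k_2(y_i)$ are then positive. Inverse images of small neighborhoods of these pairs form a quiet pattern.

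Now $s_{j+1}/s_j\to1$. A complete cycle starting at stage $j$ therefore advances the process by at least $(\bar\kappa-o(1))\sum_{i=j}^{j+h-1}s_i$, as $j\to\infty$. Summing over cycles gives (a). Likewise $c_{j+1}/c_j\to1$. For a quiet pattern and large $m_0$, the partial sums of $c_i^{-3}k_2(Y_i)$ within each cycle are therefore positive. This gives (b).

Before stage $m$ the process rests at $X_1$, and the conditional probability of no hit is bounded away from zero. For $m\le j<\tau$ we have $X_1-K\le X_j\le\min(w,\bar x_j)$. By unimodality, the conditional density of $Y_j$ on $[-1,1]$ is then at least $c_jf(\min(w,\bar x_j)+c_m^*)/K$. Multiplying conditional probabilities gives (3.8), where $K$ is taken large enough to make every summand positive. ‡

**Lemma 3.6**

Fix a pattern and $0<\eta\le1$, and put $T=(1+\eta)A\log n$. Let $n\to\infty$ along a sequence, and let $R=R(n)$ satisfy

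$$R_+(T)\le R\le T,\qquad f(R)^{1/2}\log T=o(R).$$

Then $\tau\le n$ on $\Omega=\Omega(m_0,(1+\eta)R)$ for large $n$, and there are constants $u_n\to\infty$ such that $P(\min_{\tau\le j\le n}X_j\ge u_n\,|\,\Omega)\to1$.

**Proof:** Let $m=\lceil T^{\nu+11}\rceil$. On $\Omega$ we have $\tau\le m\le n$ by Lemma 3.5(a), and $\tau\to\infty$ uniformly by (3.6). Since $\Omega\cap\{\tau=i\}\in F_i$, (3.3) shows that $D_\tau\le1$ and $D_m\le T^{-3}$ with conditional probability tending to one. Assume both inequalities.

While the process remains above $R$, its total drift through stage $m$ is at most $Kf(R)^{1/2}\log m=o(R)$ in absolute value, by Lemma 3.1(a). Since $X_\tau\ge(1+\eta)R$, induction gives $X_j\ge R$ for $\tau\le j\le m$. Now apply Lemma 3.3(b) with $\varepsilon=\eta/3$. ‡

**Proof of Theorem 3.1:** Fix $0<\eta<1$ and $q>0$, and put $T=(1-\eta)A\log n$. Let $m$ be the integer part of a sufficiently high fixed power of $T$. Then $\sum_{j=m}^{n-1}a_j\sim A\log n$. Lemma 3.3(a) and (3.3) give, for large $n$,

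$$\pi_n(\varepsilon)\le P(\sup_jX_j\ge R_+(T))+P(\inf_jX_j\le-R_-(T))+e^{-(\log n)^q}.\tag{3.9}$$

If $B>\chi$, then $\psi(R_\pm(T))\ge T/B$ for large $T$. Lemma 3.4 and (3.9), with $\eta=1/2$ and $q=2$, prove (a).

For (b) we may suppose that $H_+(R)\ge B\psi(R)$ for arbitrarily large $R$. Fix a quiet pattern. There are two cases.

*Case 1: $V(x)\le8\nu\log x$ for all large $x$.* For each such $R$ let $n=\lfloor\exp\{B\psi(R)/(2A)\}\rfloor$. Then $T=2A\log n$ satisfies $T\le H_+(R)$ and $T\sim B\psi(R)$. Hence Lemma 3.6 applies with $\eta=1$ and $\Omega=\Omega(m_0,2R)$. By (3.8),

$$-\log P(\Omega)\le K\psi(R)\le(3AK/B)\log n,$$

where $K$ does not depend on $B$.

*Case 2: $V(x_0)>8\nu\log x_0$ for arbitrarily large $x_0$.* Here $f$ may fall abruptly, and we choose the target by the argument of Borel's growth lemma (cf. Hayman, 1964).

Starting from such an $x_0$, put $x_{i+1}=x_i+3/V(x_i)$. As long as $V$ more than doubles at each step, $x_i\le x_0+6/V(x_0)$. Since $V$ is locally bounded, the doubling must stop. This yields arbitrarily large $x$ for which $u=V(x)$ satisfies

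$$V(x+3/u)\le2u,\qquad x^\nu\le Ke^{u/8}.$$

Take $m=\lceil u^{2r+2}\rceil$, $\Omega=\Omega(m,x+2/u)$ and $n=\lfloor\exp(e^{u/3})\rfloor$. Then $c_m^*\le1/u$ and $\bar\tau\le Ke^{u/8}\le n$. By (3.8),

$$-\log P(\Omega)\le Kue^{u/8}=o(\log n).$$

Since $m^\mu/u\to\infty$, (3.3) gives $P(D_\tau\le1/u\,|\,\Omega)\to1$. While the process remains above $x$, its total drift through stage $n$ is at most $Ke^{-u/2}\log n<1/u$ in absolute value. Hence $P(\min_{\tau\le j\le n}X_j\ge x\,|\,\Omega)\to1$.

In both cases, then, $\min_{\tau\le j\le n}X_j\ge u_n$ with conditional probability tending to one, for some constants $u_n\to\infty$. It remains to control $G_j$. For $j<\tau$ we have $G_j\le0$ by Lemma 3.5(b). For $\tau\le j\le n$, that lemma and (2.8) give

$$G_j\le A\sup_{y\ge u_n}|f''(y)|+Kc_\tau^*+Aj^{-1}\Big|\sum_{i=\tau}^j\zeta_i\Big|.$$

The first two terms tend to zero. By (3.4), summed over $j\ge\tau$, the last is at most $\mu/2$ for all such $j$ with conditional probability tending to one. The event in (b) thus has probability at least $P(\Omega)/2$ for all large $n$ in the sequence. ‡

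**Proof of Theorem 3.2:** We may suppose that $\kappa=\operatorname{ess\,sup}|k|$. Integration shows that under T1,

$$V(\pm x)\sim p\log x,\qquad R_\pm(T)\sim\{bp(p+2)T\}^{1/(p+2)},$$

and that under T2,

$$V(\pm x)\sim\log H_\pm(x)\sim bx^\rho,\qquad R_\pm(T)\sim(b^{-1}\log T)^{1/\rho}.$$

With the corresponding $v$, (3.7) gives $J(R_+(A\log n))\sim\Lambda_n$. The analogue of $J$ for the left tail is at least $J$. Apply Lemma 3.4 in (3.9), with $q$ large, and let $\eta\to0$. This gives $\log\pi_n(\varepsilon)\le-(1+o(1))\Lambda_n$.

For the lower bound, use the pattern consisting of the single set $\{k>\kappa/(1+\eta)\}$. Take $T=(1+\eta)A\log n$ and $R=R_+(T)$. The displays above show that Lemma 3.6 applies. Hence $P(X_n>\varepsilon)\ge P(\Omega)/2$ for large $n$, where $\Omega=\Omega(m_0,(1+\eta)R)$.

Here $\bar\tau\le(1+o(1))L((1+\eta)^2R)$. By (3.6), the $j$th summand of (3.8) is at most $(1+o(1))\ell(L^{-1}(j))$ as $j\to\infty$. Therefore

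$$-\log P(\Omega)\le(1+o(1))J((1+\eta)^2R).$$

Let $\eta\to0$. ‡

## §4 Risk and Expected Sample Size

By (3.9) and Lemma 3.4, $X_n\to\theta$ a.s. under A1-A4. Lemma 4.2 below then gives $N_d/n_d\to1$ a.s. The main result describes when expectations may be taken in this relation and in (2.2). Proofs follow the remarks.

**Theorem 4.1**

Consider (1.1) and (2.4), and assume A1-A4.

(i) The following are equivalent.

- (a) $H(R)=o(R^{r+1/2}\log R)$ as $R\to\infty$.
- (b) $E|n^\mu(X_n-\theta)|^q\to E|W|^q$ for every $q>0$.
- (c) $E(N_d/n_d)^q\to1$ as $d\to0$, for every $q>0$.

(ii) The following are equivalent.

- (a) $H(R)=O(R^{r+1/2}\log R)$ as $R\to\infty$.
- (b) $E(X_n-\theta)^2=O(n^{-q})$ for some $q>0$.
- (c) $EN_d^q<\infty$ for some $d>0$ and some $q>0$.

**Corollary 4.2**

Assume A1-A4 and $E|Z_1|^{r-5/2}<\infty$. Then, for all $q>0$ and $d>0$,

$$\limsup_{n\to\infty}n^qE(X_n-\theta)^2=\infty,\qquad EN_d^q=\infty .$$

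**Theorem 4.3**

Assume A1-A4 and either T2, or T1 with $p>r-3/2$. Then $\log E|X_n-\theta|^q\sim-\Lambda_n$ for every $q>0$.

Remarks: Under T1, $H(R)$ is of order $R^{p+2}$. For Student's $t$ density, the statements in (i) therefore hold if the degrees of freedom are at most $r-5/2$. Otherwise even those in (ii) fail. Thus the order of the moment in Corollary 4.2 cannot be lowered. For Cauchy observations, the stopping rule is efficient when $r=4$ and has infinite mean when $r=3$.

For standard normal observations and $r=3$, Theorem 4.3 reads

$$\log E(X_n-\theta)^2\sim-\tfrac7{11}(\sqrt2/\lambda)^{7/2}(\log\log n)^{11/4},$$

whereas (2.2) suggests $-\frac47\log n$. An expansion in $\log\log n$ should not be used as a numerical approximation at ordinary sample sizes.

Frees found that the delayed gains $a_n=A/(n+K_A)$ improved his simulations. These gains satisfy A3, so they change neither the criteria of Theorem 4.1 nor $\Lambda_n$.

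The next two lemmas hold for any sequence of $F_n$-measurable variables $X_n$, with $Y_n$, $\pi_n$ and $N_d$ defined from it as before. They will be used again in §5. The first is a localized form of the moment recursion of Chung (1954).

**Lemma 4.1**

Suppose $Axf'(x)\le-g_1x^2$ for $|x|\le B$, and let $0<g<g_1$ with $g\ne\mu$. Let $\Omega_j\in F_j$, $j\ge m$, be decreasing events such that $|X_j|\le B$ and $|X_{j+1}|\le|X_j+s_jk(Y_j)|$ on $\Omega_j$. Then for $q>0$, large $m$ and all $n\ge m$,

$$E(|X_n|^q;\Omega_n)\le K\{(m/n)^{qg}+n^{-q\mu}\}.$$

**Proof:** By Jensen's inequality we may take $q$ to be an even integer. Then

$$(x+y)^q\le x^q+qx^{q-1}y+K(x^{q-2}y^2+y^q).$$

By (2.7), on $\Omega_j$,

$$E(X_{j+1}^q|F_j)\le(1-qg_1a_j/A)X_j^q+Kj^{-1}\big(|X_j|^{q-1}j^{-\mu}+X_j^{q-2}j^{-2\mu}+j^{-q\mu}\big).$$

By Young's inequality this is at most $(1-qg/j)X_j^q+Kj^{-1-q\mu}$ for large $j$. Take expectations on $\Omega_j\supset\Omega_{j+1}$ and iterate. The result is

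$$E(X_n^q;\Omega_n)\le B^q(m/n)^{qg}+K\sum_{j=m}^{n-1}(j/n)^{qg}j^{-1-q\mu}.$$

The sum is $O(n^{-q\min(g,\mu)})$. ‡

**Lemma 4.2**

If $X_n\to0$ a.s., then $N_d/n_d\to1$ a.s. Further, there are $\varepsilon>0$ and $K$ such that

$$P(N_d>n)\le\pi_{\lceil\sqrt n\rceil}(\varepsilon)+4\exp(-n^{1/7}/K)\quad\text{for } n\ge K(1+n_d).\tag{4.1}$$

If $\pi_n(\varepsilon)=O(n^{-q})$ for all $\varepsilon,q>0$, then $E(N_d/n_d)^q\to1$ for all $q>0$.

**Proof:** By (2.8), (3.4) and the Borel-Cantelli lemma, $G_n\to G$ and $\sigma_n^2\to\sigma^2$ a.s. The estimated half-width in (2.4) is positive at every stage where stopping is allowed. Hence $N_d$ is finite and tends to infinity as $d\to0$. Comparing stages $N_d-1$ and $N_d$ gives $N_d/n_d\to1$.

Now take $\varepsilon$ small and $n$ large. Suppose $|X_j|\le\varepsilon$ for $j\ge\sqrt n$, and $|\sum_{j\le n}\zeta_j|\le\varepsilon n$ for both kernels. Then (2.8) gives $G_n-\mu\ge(G-\mu)/2$ and $0<\sigma_n^2\le2\sigma^2$. The estimated half-width is then at most $2d(n_d/n)^\mu$. With (3.4), this proves (4.1).

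Under the last hypothesis, (4.1) makes each power of $N_d/n_d$ uniformly integrable for $d\le1$. ‡

**Proof of Theorem 4.1:** Choose $\mu<g<g_1<G$, and then $\varepsilon$ such that $Axf'(x)\le-g_1x^2$ for $|x|\le\varepsilon$. Fix $t,\eta\in(0,1)$ and let $m=\lceil n^t\rceil$. Apply Lemma 4.1 with $\Omega_j=\{\max_{m\le i\le j}|X_i|\le\varepsilon\}$. By Lemma 3.4, $\sup_j|X_j|$ has all moments. Hölder's inequality on the complement of $\Omega_n$ therefore gives

$$E|X_n|^q\le K\big\{n^{-qg(1-t)}+n^{-q\mu}+\pi_m(\varepsilon)^{1-\eta}\big\}.\tag{4.2}$$

Suppose $\chi=0$. By Theorem 3.1(a), $\pi_n(\varepsilon)$ decreases faster than every power of $n$, for every $\varepsilon$. Take $t$ with $g(1-t)\ge\mu$ in (4.2). All moments of $n^\mu X_n$ are then bounded, and (2.2) gives (i)(b). Lemma 4.2 gives (i)(c).

If $\chi<\infty$, then $\pi_n(\varepsilon)$ decreases at least like some power of $n$. Now (4.2) gives (ii)(b), and (4.1) gives (ii)(c).

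Conversely, suppose $\chi>0$. On the event in Theorem 3.1(b), $N_d>n$ for every $d$. Hence there is a $q_0$ such that, for infinitely many $n$ and all $q,d>0$,

$$E|X_n|^q\ge n^{-q_0},\qquad P(N_d>n)\ge n^{-q_0}.$$

Thus (i)(b) fails for $q>q_0/\mu$, and $EN_d^q=\infty$ for $q>q_0$. If $\chi=\infty$, then $q_0$ may be taken arbitrarily small, so (ii)(b) and (ii)(c) fail. ‡

**Proof of Corollary 4.2:** If (ii)(a) held, Lemma 3.1(b) would give $x^{r-5/2}f(x)\ge1/(Kx\log x)$ for large $x$. This contradicts the moment assumption. ‡

**Proof of Theorem 4.3:** The lower bound follows from $E|X_n|^q\ge P(|X_n|>1)$ and Theorem 3.2. Under the stated conditions $\Lambda_n=o(\log n)$, so the last term of (4.2) dominates. The ratio $\Lambda_m/\Lambda_n$ tends to $t^{\nu/(p+2)}$ under T1 and to 1 under T2. Apply Theorem 3.2, and let $t\to1$ and $\eta\to0$. ‡

## §5 Truncation Via Recursive Quartiles

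The failures in §4 come from distant excursions. These can be prevented without prior knowledge of the location or the tails of $f$. From nonrandom starting values, estimate the quartiles by the Robbins-Monro (1951) recursions

$$Q_{i,n+1}=Q_{i,n}+n^{-2/3}\{i/4-I(Z_n\le Q_{i,n})\},\qquad i=1,3 .$$

Put $\Delta_n=|Q_{3,n}-Q_{1,n}|$, and let $\Pi_n$ be the projection onto $[Q_{1,n}-\Delta_n,\ Q_{3,n}+\Delta_n]$. The endpoints are fences of the type used by Tukey (1977). Replace (1.1) by

$$X_{n+1}=\Pi_n\big(X_n+s_nk(Y_n)\big).\tag{5.1}$$

**Theorem 5.1**

Consider (5.1), with $N_d$ defined by (2.3) and (2.4), and assume A1-A4. Then (2.2) holds with the same $W$, and for every $q>0$,

$$\lim_{n\to\infty}E|n^\mu(X_n-\theta)|^q=E|W|^q,\qquad \lim_{d\to0}E(N_d/n_d)^q=1 .$$

The first part of the following lemma compares the masses of adjacent intervals. The same idea underlies the confidence sets for the mode of Lanke (1974) and of Paul and Kuchibhotla (2025).

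**Lemma 5.1**

Let $\xi_1<\xi_3$ be the quartiles of $f$, and put $\Delta=\xi_3-\xi_1$. Then $\xi_1-\Delta/2\le0\le\xi_3+\Delta/2$. For each $\varepsilon>0$,

$$P\big(\sup_{j\ge m}|Q_{i,j}-\xi_i|>\varepsilon\big)\le K\exp(-m^{1/6}/K).$$

**Proof:** If $\xi_1>0$, monotonicity gives $\xi_1f(\xi_1)\le1/4$ and $\Delta f(\xi_1)\ge1/2$. Hence $\xi_1\le\Delta/2$. The other inequality is symmetric.

Let $m$ be large and $h=\lceil\sqrt m\rceil$. By Freedman's inequality, the martingale part of $Q_{i,j}$ accumulated from stage $h$ stays within $\varepsilon/4$ of zero, except with probability at most $2\exp(-h^{1/3}/K)$. Subtract this part from $Q_{i,j}$, as in Lemma 3.3.

The resulting sequence starts within $Kh^{1/3}$ of $\xi_i$ and has steps of size at most $j^{-2/3}$. Whenever its distance from $\xi_i$ exceeds $\varepsilon/2$, it moves toward $\xi_i$ by at least $j^{-2/3}/K$. Since $\sum_{j=h}^{m-1}j^{-2/3}\ge m^{1/3}$, it is within $3\varepsilon/4$ of $\xi_i$ from stage $m$ on. ‡

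**Proof of Theorem 5.1:** Let $\Omega_j$ be the event that both quartile errors are at most $\Delta/12$ at stages $m-1,\dots,j$. By Lemma 5.1, the projection intervals at these stages contain $[-\Delta/4,\Delta/4]$ and lie in $[-3\Delta,3\Delta]$. Projection onto an interval containing zero does not increase absolute values. By A2 and A4, $-f'(x)/x$ is bounded away from zero for $0<|x|\le3\Delta$. Lemma 4.1 therefore applies with $B=3\Delta$ and some $g\in(0,\mu)$.

Taking $m=\lceil\sqrt n\rceil$, we obtain for all $\varepsilon,q>0$,

$$P(|X_n|>\varepsilon)\le Kn^{-qg/2}+K\exp(-n^{1/12}/K).$$

Hence $\pi_n(\varepsilon)$ decreases faster than every power of $n$. Lemma 4.2 gives the assertion about $N_d$.

Next choose $\varepsilon$, $g>\mu$ and $m=\lceil n^t\rceil$ with $g(1-t)\ge\mu$, as in the proof of Theorem 4.1. Add to $\Omega_j$ the requirement that $\max_{m\le i\le j}|X_i|\le\varepsilon$. Lemma 4.1 gives $E(|X_n|^q;\Omega_n)\le Kn^{-q\mu}$. The complement of $\Omega_n$ has probability smaller than every power of $n$, and $|X_n|\le Kn^{1/3}$ always. Thus all moments of $n^\mu X_n$ are bounded.

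Finally, $X_n\to0$ and $Q_{i,n}\to\xi_i$ a.s., so the projection acts only finitely often. With probability tending to one as $m\to\infty$, the sequence $\{X_n\}_{n\ge m}$ coincides with the recursion (1.1) started from $X_m$ at stage $m$. Given $F_m$, that recursion satisfies A3 after a shift of the index, and so it satisfies (2.2). Hence (2.2) holds for (5.1), and the moments converge. ‡
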